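# The Efficiency of Harmonic Mean and Cauchy Combinations of Dependent Tests with Applications to Microbiome Association Studies

Claude

*Autonomous unpublished manuscript*

## Abstract

When the joint null distribution of several tests is available, any combination of their $p$-values can be calibrated to have exact size. We ask which combination should be used against alternatives for which one of the components, not known in advance, is most powerful.

For $k$ two-sided $Z$-tests, we prove that the calibrated harmonic mean combination minimizes the weighted average sample size needed for a given power, among all level-$\alpha$ tests, up to a factor $1+O\{\log\log(1/\alpha)/\log(1/\alpha)\}$. This bound is uniform over the number of tests, the correlation matrix and the weights. The calibrated Cauchy combination has the same property when $\log k\le1/\alpha$. Over $\log k\le\alpha^{-\gamma}$, its worst-case efficiency tends to $\min(1,1/\gamma)$ as $\alpha\to0$. In contrast, the equally weighted Fisher, Stouffer, double exponential, minimum and Pareto (index other than one) combinations have worst-case efficiency zero, even after exact calibration.

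For arbitrary joint distributions, the harmonic mean nearly matches the average power of any test whose level is smaller by a factor of order $\log k$, and this order is necessary. We apply the results to microbiome association tests, where the number of candidate signal sets is exponential in the number of taxa.

**Keywords:** Cauchy combination; dependent $p$-values; harmonic mean; hypercontractivity; relative efficiency.

## 1 Introduction

A microbiome study measures hundreds of taxa, and the investigator rarely knows which of them are related to the outcome. The signal may lie in a lineage, in the most abundant taxa, or in a scattered subset. Different tests suit different patterns (Zhao et al., 2015; Koh and Zhao, 2020). It is therefore common to run many tests on the same data and combine their dependent $p$-values.

Two popular choices are the Cauchy combination (Liu and Xie, 2020) and the harmonic mean (Good, 1958; Wilson, 2019). Their appeal is a closed-form approximate calibration, whose accuracy has been studied extensively (Vovk and Wang, 2020; Ota, 2026; Yang and Xue, 2026). Yu et al. (2024) instead calibrate an arbitrary combination function under the joint null distribution. Every method then has the correct size, and the choice among them depends on power. Yu et al. show that Stouffer's method beats the Cauchy combination for two normal statistics with a common mean. They leave open the efficiency of the Cauchy combination under general distributions and dependence.

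The power results known to us restrict either the dependence or the dimension.

- Liu and Xie (2020) and Fang et al. (2023) obtain sparse detection boundaries for weakly dependent or independent statistics.
- Liu, Liu and Lin (2024) prove Bahadur optimality for Cauchy combinations of randomly weighted tests in a fixed dimension. This is the closest result to ours.
- For a fixed number of tests and $\alpha\to0$, Gui, Jiang and Wang (2025) and Gui, Mao, Wang and Wang (2025) show that heavy-tailed combinations can improve on Bonferroni's method only under tail dependence.

Large, strongly dependent families of normal tests have been studied mainly to learn what the best test can achieve (Addario-Berry et al., 2010; see also arXiv:2612.47594).

We show that one fixed combination function is efficient for all such families at once. Throughout, we consider *matched alternatives*, against which one of the components is most powerful. Our contributions are as follows.

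*First*, for arbitrary joint distributions, we compare the calibrated harmonic mean and Cauchy combinations with all other tests. The comparison costs a factor of order $\log k$ in the level. The Cauchy bound also needs unbiased components.

*Second*, for two-sided $Z$-tests, we remove the dependence on $k$. The efficiency of the harmonic mean relative to the best test tends to one as $\alpha\to0$, uniformly over $k$, the correlation matrix and the weights. The same holds for the Cauchy combination when $\log k\le1/\alpha$. This is the main result.

*Third*, we deduce that any test of a normal mean with known covariance can be matched by a harmonic mean of $Z$-tests. The match is in two-sided power on a compact set of alternatives, at a relative cost in sample size that vanishes as $\alpha\to0$.

*Fourth*, we find the limiting worst-case efficiency of every method listed by Yu et al. (2024), with equal weights. It is zero for all except the harmonic mean and Cauchy combinations.

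Section 2 states the optimality theorems, and Section 3 applies them to association tests. Section 4 compares the combination methods, and Section 5 concludes. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Revisiting the Dependence-Adjusted Combination

Let the data have a known null distribution $P_0$, possibly after conditioning or reduction by invariance. Let $T_1,\dots,T_k$ be statistics with any joint distribution, and let $p_i$ be $P_0(T_i\ge t)$ evaluated at $t=T_i$. A test $\psi$ is a function of the data with values in $[0,1]$. It has level $\alpha$ if $E_0\psi\le\alpha$.

Fix weights $w_i\ge0$ with sum one. Terms with $w_i=0$ are omitted from all sums. The *dependence-adjusted* combination rejects when a statistic from Table 1 exceeds its upper $\alpha$-quantile under $P_0$. It randomizes at the quantile, if necessary, to have size $\alpha$. This is the procedure of Yu et al. (2024) without bootstrap error.

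**Table 1.** Combination statistics. Large values lead to rejection.

| Method | Statistic |
|---|---|
| Fisher | $-\sum_i w_i\log p_i$ |
| Stouffer | $-\sum_i w_i\Phi^{-1}(p_i)$ |
| Double exponential | $-\sum_i w_iF_0^{-1}(p_i)$, with $F_0$ the standard Laplace distribution function |
| Minimum | $-\min_i p_i$ |
| Pareto with index $\eta>0$ | $\sum_i w_ip_i^{-\eta}$ |
| Harmonic mean | $S=\sum_i w_i/p_i$ |
| Cauchy | $S_C=\pi\sum_i w_i\cot(\pi p_i)$ |

We write $\psi_{HM}$ and $\psi_{CC}$ for the dependence-adjusted harmonic mean and Cauchy tests of size $\alpha$.

### 2.2 Optimality under Arbitrary Dependence

A distribution $Q_i$ is a *matched alternative* for test $i$ if $dQ_i/dP_0$ is a nondecreasing function of $T_i$. Test $i$ is then most powerful against $Q_i$ at every level. The other statistics may also change their distribution under $Q_i$, through their dependence on $T_i$, and a competing test is free to exploit this.

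**Theorem 1.** *Let $Q=\sum_iw_iQ_i$, where each $Q_i$ is matched to test $i$, and put $\kappa=2\log(k+1)$.*

*(a) For every $\delta\in(0,1)$ and every test $\psi$ of level $\delta\alpha/\kappa$,*
$$E_Q\{\psi(1-\psi_{HM})\}\le\delta .$$
*If the components are unbiased, in the sense that $Q(p_j\ge1-x)\le x$ for all $j$ and $x\in(0,1)$, then also $E_Q\{\psi(1-\psi_{CC})\}\le3\delta+\alpha$.*

*(b) Let $\alpha\le0.1$, let $k\ge110$ be even, and take equal weights. For some null distribution and matched alternatives, a test of level $40\alpha/\log(k/2)$ exceeds the power of $\psi_{HM}$ under $Q$ by at least $1/4$.*

*(c) Suppose that each $p_i$ is uniform under $P_0$, and let $Q_{i,s}=P_0(\,\cdot\mid p_i\le e^{-s})$. Among all level-$\alpha$ tests, $\psi_{HM}$ minimizes*
$$\sum_iw_i\int_0^\infty E_{Q_{i,s}}(1-\psi)\,ds .$$

Part (a) gives optimality in Bahadur's sense. Suppose that some tests based on $m$ observations have power tending to one under $Q$ at levels $e^{-cm}$, and that $\log\log(k+1)=o(m)$. Taking $\delta=1/m$ shows that the harmonic mean has power tending to one at levels $e^{-cm+o(m)}$. So does the Cauchy combination of unbiased components.

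Part (c) explains the role of the function $1/p$. The alternative $Q_{i,s}$ has Kullback–Leibler divergence $s$ from $P_0$, so the harmonic mean minimizes the area above the power curve on the information scale. The proof of Theorem 1 is short. It builds on the reading of $1/p$ as an approximate Bayes factor (Good, 1958; Wilson, 2019), the logarithmic bound of Vovk and Wang (2020), and the use of integrated error probabilities as in Pratt (1961).

### 2.3 Uniform Efficiency for Dependent Normal Statistics

By Theorem 1(b), the number of tests matters in general. We now show that it has no effect on the limiting efficiency of the harmonic mean for normal statistics.

Let $W\sim N(\theta,I_d)$, with $H_0:\theta=0$. For unit vectors $u_1,\dots,u_k$, set
$$Z_i=u_i'W,\qquad p_i=2\bar\Phi(|Z_i|),\qquad \bar\Phi=1-\Phi .$$
Every correlation matrix $\Sigma$, singular or not, arises in this way.

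Let $P_{i,n}$ be the equal mixture of $N(\sqrt n\,u_i,I_d)$ and $N(-\sqrt n\,u_i,I_d)$. Its likelihood ratio is $e^{-n/2}\cosh(\sqrt nZ_i)$, so it is matched to test $i$. The real number $n\ge0$ is the sample size multiplied by the squared effect size. We call it the sample size.

Fix a type II error $\beta\in(0,1-\alpha)$, and write $\beta_i(\psi,n)=E_{i,n}(1-\psi)$. Define
$$n_i(\psi)=\inf\{n:\beta_i(\psi,n)\le\beta\},\qquad N_i(\psi)=\inf\{n:\beta_i(\psi,n')\le\beta\text{ for all }n'\ge n\},$$
with $\inf\emptyset=\infty$. We credit a competitor with the smaller number $n_i$ and charge a combination test the larger number $N_i$. The benchmark and the efficiency are
$$n_*=\inf_{\psi:\,E_0\psi\le\alpha}\sum_iw_in_i(\psi),\qquad \mathrm{Eff}(\psi)=\frac{n_*}{\sum_iw_iN_i(\psi)} .$$
The infimum is over all tests based on $W$, which may be tailored to $\Sigma$, $w$, $\alpha$ and $\beta$. Every level-$\alpha$ test has efficiency at most one.

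**Theorem 2.** *Fix $\beta\in(0,1)$. There are positive constants $C$ and $\alpha_0$, depending only on $\beta$, with the following properties. Put*
$$\epsilon_\alpha=C\,\frac{\log\log(1/\alpha)}{\log(1/\alpha)} .$$

*(a) For all $\alpha\le\alpha_0$, all $k$, $\Sigma$ and $w$, and every level-$\alpha$ test $\psi$,*
$$\sum_iw_i\big\{N_i(\psi_{HM})-(1+\epsilon_\alpha)\,n_i(\psi)\big\}_+\le\epsilon_\alpha n_*. \tag{2.1}$$
*Moreover,*
$$\sum_iw_iN_i(\psi_{HM})\le(1+\epsilon_\alpha)\,n_*. \tag{2.2}$$

*(b) For $\alpha\le\alpha_0$, both inequalities also hold for $\psi_{CC}$ if $\log k\le1/\alpha$.*

*(c) For every fixed $\alpha\in(0,1-\beta)$, we have $\inf_{k,\Sigma,w}\mathrm{Eff}(\psi_{HM})>0$.*

Because of the positive part in (2.1), a competitor's total gain is small even if its losses at other alternatives are ignored. In (2.1), $\epsilon_\alpha$ cannot be replaced by a sequence of smaller order than $1/\log(1/\alpha)$; see Appendix A.4. The theorem also gives a rule for the weights. If alternative $i$ has prior probability $\pi_i$ and effect size $\Delta_i$, then $w_i\propto\pi_i/\Delta_i^2$ nearly minimizes the expected number of observations required.

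The proof has three ingredients. Up to a factor of two, $S$ is the integral over all sample sizes of a mixture likelihood ratio. Hence a test of level much smaller than $\alpha$ can seldom reject when $\psi_{HM}$ accepts. Nelson's hypercontractive inequality turns any level-$\alpha$ competitor into such a test, at a small cost in sample size and power. Ehrhard's inequality recovers the lost power. None of these steps involves the dimension. A related Gaussian inequality, the reverse Hölder inequality, is used in arXiv:2612.47594 to compare testing affinities with second moments.

With suitable weights, the comparison holds for each alternative separately.

**Theorem 3.** *Let $\alpha\le\alpha_0$. For all $k$ and $\Sigma$ and every level-$\alpha$ test $\psi$, there are weights $w$ such that*
$$N_i(\psi_{HM})\le(1+\epsilon_\alpha)\,n_i(\psi)\qquad\text{for all }i=1,\dots,k.$$
*If $\log k\le1/\alpha$, there are also such weights for $\psi_{CC}$.*

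In particular, a weighted harmonic mean attains the minimax sample size up to the factor $1+\epsilon_\alpha$, for every correlation matrix and any effect sizes.

## 3 An Application to Microbiome Association Tests

### 3.1 Problem Setup

Let $\mathbf Y$ be a vector of continuous outcomes, $\mathbf X$ a covariate matrix, and $\mathbf O$ the abundance matrix of $J$ taxa. Consider
$$\mathbf Y=\mathbf Xa+\mathbf Ob+\sigma\varepsilon,\qquad\varepsilon\sim N(0,I),\qquad H_0:b=0,$$
and suppose first that $\sigma$ is known. Let the columns of $\mathbf B$ be an orthonormal basis for the orthogonal complement of the column space of $\mathbf X$. Then $W=\mathbf B'\mathbf Y/\sigma$ follows the model of Section 2.3, with $\theta=\mathbf B'\mathbf Ob/\sigma$.

### 3.2 Combining Tests over Candidate Signal Sets

For a set $\mathcal A$ of taxa, let $o_{\mathcal A}$ be the sum of the corresponding columns of $\mathbf O$. Provided that $\mathbf B'o_{\mathcal A}\ne0$, the *burden test* for $\mathcal A$ is the $Z$-test in this direction. An effect of unknown sign that is common to the taxa in $\mathcal A$ is a matched alternative for it. The phylogenetic, abundance and random settings of Yu et al. (2024) all use a common effect on a signal set.

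There may be nearly $2^J$ candidate sets, and their burden tests are strongly dependent. An analysis with $k$ fixed says little here, since $\log k$ can far exceed $\log(1/\alpha)$. Theorem 2 applies to any collection of sets and any abundance matrix. The additional condition for the Cauchy combination holds whenever $\alpha\le1/(J\log2)$.

The harmonic mean bound in Theorem 1(a) covers two further cases, using one-sided tests for each sign.

- If $\sigma$ is unknown, take $W/\|W\|$ as the data. It is uniform on the sphere under $H_0$, and its density under $\theta$ increases with $\theta'W/\|W\|$.
- For a binary outcome in a logistic model, condition on $\mathbf X'\mathbf Y$. The null distribution is then known, and a common effect $b_0$ on $\mathcal A$ has likelihood ratio proportional to $\exp(b_0o_{\mathcal A}'\mathbf Y)$. This is useful for categorical covariates, where the conditional distribution is typically not degenerate.

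### 3.3 Comparison with Existing Methods

Kernel tests such as MiRKAT, higher criticism tests such as MiHC, and their combinations aim at broader sets of alternatives. Every nonzero mean is matched to the $Z$-test in its own direction, so Theorem 3 extends to these sets.

**Corollary 1.** *Let $W\sim N(\theta,I_d)$ and $\alpha\le\alpha_0$. Suppose that a level-$\alpha$ test has power at least $1-\beta$ at $\pm\theta$ for every $\theta$ in a nonempty compact set $\Theta$. Then some dependence-adjusted weighted harmonic mean of finitely many $Z$-tests, with directions from $\Theta$, has size $\alpha$ and power at least $1-\beta$ at $\pm\sqrt t\,\theta$, for all $\theta\in\Theta$ and $t\ge1+2\epsilon_\alpha$.*

In the model of Section 3.1, these $Z$-tests are burden tests with signed weights. At small levels, therefore, combinations of such tests can match any test based on the residuals, whatever the number of taxa.

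## 4 Efficiency of Various Combination Methods

### 4.1 Worst-Case Efficiency for Dependent Normal Statistics

We return to the model of Section 2.3. Unlike the harmonic mean, the Cauchy statistic is pulled down by $p$-values near one. The next theorem determines how many tests are needed before this affects its efficiency.

**Theorem 4.** *For fixed $\beta\in(0,1)$ and $\gamma>0$,*
$$\lim_{\alpha\to0}\ \inf\big\{\mathrm{Eff}(\psi_{CC}):\ \log k\le\alpha^{-\gamma},\ \Sigma,\ w\big\}=\min(1,1/\gamma).$$
*The limit is the same if the weights are required to be equal.*

The remaining methods have no uniform guarantee with equal weights.

**Theorem 5.** *Fix $\alpha,\beta>0$ with $\alpha+\beta<1$, and take equal weights. For the dependence-adjusted Fisher, Stouffer, double exponential and minimum combinations, and for the dependence-adjusted Pareto combination with any fixed $\eta\ne1$,*
$$\inf_{k,\Sigma}\mathrm{Eff}=0 .$$

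### 4.2 A Summary and Discussion

Within the Pareto family, $\eta=1$ is the only index with positive worst-case efficiency. The examples in the proof show why. A lighter tail can average away a signal confined to one group of tests. A heavier tail can be dominated by the noise in the most extreme statistics, and so miss a weak signal shared by all of them.

The second example also shows that the harmonic mean can be arbitrarily more efficient than the exactly calibrated minimum. The equivalence with Bonferroni's method for fixed $k$ (Gui, Jiang and Wang, 2025) is thus far from uniform in $k$.

These findings are consistent with the classical results, which concern other alternatives. Fisher's method is Bahadur optimal when several independent studies each carry their own signal (Littell and Folks, 1971). Stouffer's method is most powerful when the direction of the normal mean is known, as in Yu et al. (2024). If the direction is one of many candidates, each candidate defines a linear test of Stouffer's type, and Theorem 2 says how to combine their two-sided $p$-values.

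## 5 Conclusion and Discussions

The harmonic mean and Cauchy combinations are usually chosen for convenience. Our results give a reason to keep them when exact calibration is available. Against matched alternatives, they are asymptotically efficient for arbitrarily correlated two-sided $Z$-tests, subject to $\log k\le1/\alpha$ for the Cauchy combination. The power bounds in Theorems 1(a) and 2(b) also hold with the closed-form critical value of Liu and Xie (2020), although the size may then exceed $\alpha$.

Several limitations remain. We have not included the error from estimating the null distribution. The bounds that are free of $k$ are proved only for normal statistics, and their constants have not been optimized for conventional levels. The weights in Theorem 3 come from a fixed-point argument, and we do not give an algorithm for them. Theorems 1 and 2 need no such search, since they hold for all weights.

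## Appendix: Proofs

Let $c_\alpha$ be the upper $\alpha$-quantile of $S$ under $P_0$. Write $\phi$ for the standard normal density, $z_a=\Phi^{-1}(1-a)$ and $\ell=\log(1/\alpha)$.

### A.1 Preliminary Facts

The first lemma is a weighted form of a bound of Vovk and Wang (2020).

**Lemma 1.** *If $V_i\ge0$ and $P(V_i>y)\le1/y$ for all $i$ and $y>0$, then $P(\sum_iw_iV_i>x)\le\kappa/x$ for all $x>0$.*

*Proof.* Put $D_i=\min\{(w_iV_i-x/(2k))_+,\,x/2\}$. The event implies $\sum_iD_i\ge x/2$. Also
$$ED_i\le\int_{x/(2k)}^{x/(2k)+x/2}\frac{w_i}{y}\,dy=w_i\log(k+1).$$
Apply Markov's inequality. $\square$

In particular, $c_\alpha\le\kappa/\alpha$. Next, the partial fraction expansion of the cotangent gives
$$\pi\cot(\pi p)=\frac1p-\frac1{1-p}+\sum_{j\ge1}\Big(\frac1{j+p}-\frac1{j+1-p}\Big).$$
The series decreases from $1$ to $-1$ on $[0,1]$. With $R=\sum_iw_i/(1-p_i)\ge1$, it follows that $S-2R\le S_C\le S$. Hence the critical value of $S_C$ is at most $c_\alpha$, and
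$$\psi_{CC}<1\quad\Longrightarrow\quad S\le\max(c_\alpha,1/\alpha)+2R. \tag{A.1}$$
This also holds for the closed-form critical value $\pi\cot(\pi\alpha)\le1/\alpha$. Our power bounds for the Cauchy test use only (A.1).

Finally, $(1-\psi)(S-c_\alpha)\ge(1-\psi_{HM})(S-c_\alpha)$ pointwise, and $c_\alpha\ge1$. As in the Neyman–Pearson lemma, every level-$\alpha$ test $\psi$ therefore satisfies
$$E_0\{(1-\psi_{HM})(S-a)\}\le E_0\{(1-\psi)(S-a)\},\qquad a\in\{0,1\}. \tag{A.2}$$

### A.2 Proof of Theorem 1

(a) Write $dQ_i/dP_0=f_i(T_i)$. Monotonicity gives $f_i(t)P_0(T_i\ge t)\le Q_i(T_i\ge t)\le1$. Thus $dQ/dP_0\le S$, and
$$E_Q[\psi\,1\{S\le c\}]\le c\,E_0\psi\qquad\text{for all }c>0.$$
Taking $c=\kappa/\alpha$ proves the first claim. For the second, Lemma 1 gives $Q(R>\kappa/\alpha)\le\alpha$. Apply (A.1) and take $c=3\kappa/\alpha$.

(b) Let $M=k/2$, and let $U,V$ be independent and uniform under $P_0$. Set $p_1=\dots=p_M=U$. For $1\le j\le M$, set $p_{M+j}=V$ if $V>2\alpha$. Otherwise let $p_{M+j}$ be $2\alpha$ times the fractional part of $V/(2\alpha)+j/M$. All the $p_i$ are uniform, and we take $T_i=-p_i$.

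When $V\le2\alpha$, the $j$th smallest of $p_{M+1},\dots,p_{2M}$ is at most $2\alpha j/M$. Then $S>(\log M)/(4\alpha)$. This event has probability $2\alpha$, so $c_\alpha\ge(\log M)/(4\alpha)$. When $V>2\alpha$, we have $S\le1/(2U)+1/(4\alpha)$. Since $\log M\ge4$, rejection then requires $U\le4\alpha/\log M$.

Put $\alpha'=40\alpha/\log M\le1$. Take $Q_i=P_0(\,\cdot\mid U\le\alpha')$ for $i\le M$, and $Q_i=P_0$ otherwise. The test $1\{U\le\alpha'\}$ has power at least $1/2$ under $Q$. The power of $\psi_{HM}$ is at most $(2\alpha+0.1)/2+\alpha/2\le0.2$.

(c) We have $\int_0^\infty e^s1\{p_i\le e^{-s}\}\,ds=1/p_i-1$. By Tonelli's theorem the criterion equals $E_0\{(1-\psi)(S-1)\}$. Apply (A.2). $\square$

### A.3 Lemmas for Normal Statistics

We use two classical inequalities for the standard normal distribution $P_0$ on $\mathbb R^d$.

* **Ehrhard (1983).** For convex Borel sets $A,B$ with probabilities in $(0,1)$, and $t\in[0,1]$,
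$$\Phi^{-1}\{P_0(tA+(1-t)B)\}\ge t\,\Phi^{-1}\{P_0(A)\}+(1-t)\,\Phi^{-1}\{P_0(B)\}.$$
* **Nelson (1973).** Let $\mathcal T_\rho f(x)=Ef(\rho x+\sqrt{1-\rho^2}\,G)$ with $G\sim P_0$. If $1<r\le q$ and $\rho^2\le(r-1)/(q-1)$, then $\|\mathcal T_\rho f\|_{L^q(P_0)}\le\|f\|_{L^r(P_0)}$.

A statistic that is strictly increasing along almost every ray from the origin has a continuous null distribution, as one sees in polar coordinates. This applies to every statistic in Table 1.

The function $1/\bar\Phi$ is increasing and log-convex, so $S$ is an even convex function of $W$. Also, $\beta_i(\psi,n)$ is continuous in $n$. By the Neyman–Pearson lemma, every level-$\alpha$ test satisfies $n_i(\psi)\ge(z_\alpha+z_\beta)^2>0$.

**Lemma 2.** *For every measurable $f\ge0$,*
$$E_0(fS)\le\sum_iw_i\int_0^\infty E_{i,n}f\,dn\le2E_0(fS).$$

*Proof.* Let $z\ge0$ and $p=2\bar\Phi(z)$. Substituting $n=\mu^2$ and integrating by parts gives
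$$H(z):=\int_0^\infty e^{-n/2}\cosh(\sqrt n\,z)\,dn=2+\frac{z(1-p)}{\phi(z)} .$$
Hence $pH(z)/2=p+(1-p)\,z\bar\Phi(z)/\phi(z)$. The Mills ratio bounds state that $z^2/(1+z^2)\le z\bar\Phi(z)/\phi(z)\le1$. Together with $1-p\le z$, they give
$$1\ge\frac{pH(z)}2\ge1-\frac{z}{1+z^2}\ge\frac12 .$$
Thus $1/p\le H(z)\le2/p$. Apply Tonelli's theorem. $\square$

Call a test *convex* if it is nonrandomized and its acceptance region $K$ is closed, convex and symmetric, with $0<P_0(K)<1$.

**Lemma 3.** *The power of a convex test $\psi$ is nondecreasing along every ray from the origin. If $\psi$ has level $\alpha$ and $\beta_i(\psi,n_0)\le\beta$, then*
$$\beta_i(\psi,t^2n_0)\le\Phi\{-z_\beta-(t-1)(z_\alpha+z_\beta)\}\qquad(t\ge1). \tag{A.3}$$
*Consequently $\int_0^\infty\beta_i(\psi,n)\,dn\le D_{\alpha,\beta}\,n_0$, where*
$$D_{\alpha,\beta}=1+\int_1^\infty2t\,\Phi\{-z_\beta-(t-1)(z_\alpha+z_\beta)\}\,dt$$
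*is finite and nondecreasing in $\alpha$.*

*Proof.* For a unit vector $u$, the function $g(a)=\Phi^{-1}\{P_0(K-au)\}$ is even, and it is concave by Ehrhard's inequality. It is therefore nonincreasing for $a\ge0$. For $u=u_i$, concavity gives
$$g(t\sqrt{n_0})\le t\,g(\sqrt{n_0})-(t-1)g(0)\le-tz_\beta-(t-1)z_\alpha .$$
This is (A.3). Integrating it gives the last claim. $\square$

The next lemma is a finite version of the complete class theorem of Birnbaum (1955).

**Lemma 4.** *For every level-$\alpha$ test $\psi$, there is a convex test $\psi_0$ of size $\alpha$ such that $\beta_i(\psi_0,n_i(\psi))\le\beta$ whenever $n_i(\psi)<\infty$.*

*Proof.* Write $n_i=n_i(\psi)$ and $I=\{i:n_i<\infty\}$. We may assume that $I$ is nonempty. As $\chi$ ranges over level-$\alpha$ tests, the vectors $(\beta_i(\chi,n_i))_{i\in I}$ form a convex set, which is compact by weak compactness of the set of tests. Let $\psi_0$ minimize the largest coordinate. The minimum is at most $\beta$, because $\psi$ is a candidate.

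By the minimax theorem, $\psi_0$ also minimizes $\sum_{i\in I}\pi_i\beta_i(\chi,n_i)$ for some probability vector $(\pi_i)$. The corresponding likelihood ratio is
$$L=\sum_{i\in I}\pi_ie^{-n_i/2}\cosh(\sqrt{n_i}\,Z_i).$$
It is positive, even and convex, and it has a continuous null distribution. By the Neyman–Pearson lemma, $\psi_0$ agrees almost everywhere with the size-$\alpha$ test that rejects for large $L$. $\square$

**Lemma 5.** *Let $\psi$ have level $\alpha$, let $\lambda,r>1$, and put $q=1+\lambda(r-1)$ and $\tilde\psi=\mathcal T_{1/\sqrt\lambda}\,\psi$. Then, for all $a>0$,*
$$P_0(\tilde\psi>a)\le a^{-q}\alpha^{q/r},\qquad E_{i,\lambda n}\tilde\psi=E_{i,n}\psi .$$

*Proof.* The first claim follows from the inequalities of Markov and Nelson, since $E_0\psi^r\le\alpha$. For the second, if $W\sim N(\sqrt\lambda\,\theta,I_d)$ and $G\sim P_0$ are independent, then $\lambda^{-1/2}W+(1-1/\lambda)^{1/2}G\sim N(\theta,I_d)$. $\square$

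**Lemma 6.** *Suppose that $T^{(m)}\to T$ almost surely and that all these statistics have continuous null distributions. Then the power functions of their size-$\alpha$ upper-tail tests converge uniformly on bounded sets of $\theta$.*

*Proof.* The null distribution functions $F_m$ converge uniformly to $F$ by Pólya's theorem. Hence $F_m(T^{(m)})\to F(T)$, which is uniform under $P_0$. The tests thus converge almost surely and in $L^2(P_0)$. The likelihood ratio of $N(\theta,I_d)$ has $L^2(P_0)$ norm $e^{\|\theta\|^2/2}$, so the Cauchy–Schwarz inequality finishes the proof. $\square$

### A.4 Proof of Theorem 2

Let $\psi$ be any level-$\alpha$ test. Write $n_i=n_i(\psi)$, and let $\psi_0$ be given by Lemma 4. Bonferroni's test shows that $n_*<\infty$.

*Part (c).* The test $\psi_{HM}$ is convex, so $\beta_i(\psi_{HM},n)>\beta$ for $n<N_i(\psi_{HM})$. Lemma 2, (A.2) and Lemma 3 give
$$\beta\sum_iw_iN_i(\psi_{HM})\le2E_0\{(1-\psi_{HM})S\}\le2E_0\{(1-\psi_0)S\}\le2D_{\alpha,\beta}\sum_iw_in_i .$$
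Hence $\mathrm{Eff}(\psi_{HM})\ge\beta/(2D_{\alpha,\beta})$.

For parts (a) and (b), take $\alpha$ small in terms of $\beta$ alone. The constants $C_1,C_2,\dots$ depend only on $\beta$. Put $\delta=\ell^{-1/2}$. Since $z_\alpha\sim\sqrt{2\ell}$, we have $z_\alpha+z_\beta\ge\sqrt\ell$ and $n_*\ge\ell$.

*Step 1: the critical value.* Apply Lemma 5 to $\psi_0$ with $\lambda=r=2$, and let $\chi=1\{\tilde\psi_0>1/2\}$. The size of $\chi$ is at most $8\alpha^{3/2}\le\alpha/2$. Since $1-\chi\le2(1-\tilde\psi_0)$, we have $\beta_i(\chi,2n)\le2\beta_i(\psi_0,n)$.

The event $\{c_\alpha<S\le c_{\alpha/2}\}$ has null probability $\alpha/2$. By (A.2) at level $\alpha/2$ and Lemmas 2 and 3,
$$\frac\alpha2\,c_\alpha\le E_0[S\,1\{S\le c_{\alpha/2}\}]\le E_0\{(1-\chi)S\}\le\sum_iw_i\int_0^\infty\beta_i(\chi,n)\,dn\le4D_{\alpha,\beta}\sum_iw_in_i .$$
Taking the infimum over $\psi$ yields
$$c_\alpha\le C_1n_*/\alpha. \tag{A.4}$$

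*Step 2: a competitor of much smaller level.* We have $z_{\beta-3\delta}-z_\beta=O(\delta)$ and $z_\alpha+z_\beta\ge\sqrt\ell$. Thus (A.3) gives
$$\beta_i(\psi_0,n)\le\beta-3\delta\qquad\text{for }n\ge(1+C_2/\ell)\,n_i .$$
Now apply Lemma 5 to $\psi_0$ with arbitrary $\lambda,r>1$. Put $\psi_1=1\{\tilde\psi_0>\delta\}$ and $\Lambda=\lambda(1+C_2/\ell)$. Since $\psi_1\ge\tilde\psi_0-\delta$,
$$E_0\psi_1\le\delta^{-q}\alpha^{q/r},\qquad\beta_i(\psi_1,n)\le\beta-2\delta\quad\text{for }n\ge\Lambda n_i. \tag{A.5}$$

*Step 3: comparison with a level set of $S$.* For $c\ge c_\alpha$ and $w_i>0$, let
$$\nu_i=\inf\{n:P_{i,n}(S\le c)\le\beta-\delta\}.$$
This is finite because $S\ge w_i/p_i$. If $\Lambda n_i<n<\nu_i$, then (A.5) gives
$$E_{i,n}[\psi_11\{S\le c\}]\ge P_{i,n}(S\le c)-\beta_i(\psi_1,n)\ge\delta .$$
Integrate over $n$, sum over $i$, and apply Lemma 2:
$$\delta\sum_iw_i(\nu_i-\Lambda n_i)_+\le2E_0[\psi_1S\,1\{S\le c\}]\le2c\,E_0\psi_1 .$$
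We conclude that
$$\sum_iw_i(\nu_i-\Lambda n_i)_+\le2c\,\ell^{(q+1)/2}\alpha^{q/r}. \tag{A.6}$$
By Lemma 3, we also have $P_{i,n}(S\le c)\le\beta-\delta$ for all $n\ge\nu_i$.

*Step 4: the choice of $c$.* For the harmonic mean, take $c=c_\alpha$. Then $N_i(\psi_{HM})\le\nu_i$.

For the Cauchy test, take $c=\max(c_\alpha,1/\alpha)+2\kappa/\delta$. Under any mean, $|Z_j|$ is stochastically at least as large as under $P_0$. Lemma 1 therefore gives $P_{i,n}(R>\kappa/\delta)\le\delta$. By (A.1),
$$\beta_i(\psi_{CC},n)\le P_{i,n}(S\le c)+\delta,$$
so $N_i(\psi_{CC})\le\nu_i$. By (A.4) and $n_*\ge\ell$, this choice satisfies
$$c\le C_3\,n_*(1/\alpha+\log k). \tag{A.7}$$

In both (a) and (b), therefore, $c\le C_4n_*/\alpha$. Choose $r=2$ and $\lambda=1+6(\log\ell)/\ell\le2$. Then $q\le3$ and $\alpha^{q/2}=\alpha\ell^{-3}$, so the right side of (A.6) is at most $2C_4n_*/\ell$.

Choose $C$ so that $\Lambda+2C_4/\ell\le1+\epsilon_\alpha$. Inequality (2.1) follows. We also obtain $\sum_iw_i\nu_i\le\Lambda\sum_iw_in_i+2C_4n_*/\ell$. The $\nu_i$ do not depend on $\psi$, so taking the infimum over $\psi$ proves (2.2). $\square$

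*A lower bound for the rate in (2.1).* Take two independent tests with equal weights, and let $\psi$ be the first test at level $\alpha$. Then $n_1(\psi)\le(z_{\alpha/2}+z_\beta)^2$ and $n_*=O(\ell)$.

By symmetry, the part of the rejection region of $\psi_{HM}$ where $|Z_1|>|Z_2|$ has null probability $\alpha/2$. Also $P_{1,n}(|Z_2|\ge|Z_1|)\le2e^{-n/4}$. By the Neyman–Pearson lemma, the power of $\psi_{HM}$ under $P_{1,n}$ is at most $\Phi(\sqrt n-z_{\alpha/4})+3e^{-n/4}$. Hence
$$N_1(\psi_{HM})-n_1(\psi)\ge(z_{\alpha/4}+z_\beta)^2-(z_{\alpha/2}+z_\beta)^2-o(1)=2\log2-o(1).$$
Thus (2.1) fails if $\epsilon_\alpha$ is replaced by $o(1/\ell)$.

### A.5 Proofs of Theorem 3 and Corollary 1

We use the lemma of Knaster, Kuratowski and Mazurkiewicz (1929). It states that closed subsets $F_i$, $i\in I$, of the probability simplex on a finite set $I$ have a common point if every $w$ belongs to some $F_i$ with $w_i>0$.

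*Proof of Theorem 3.* Let $I=\{i:n_i(\psi)<\infty\}$, which we may assume is nonempty. For weights $w$ supported on $I$, let $\psi_w$ be the combination test under consideration. Define
$$F_i=\{w:\ \beta_i(\psi_w,n)\le\beta\text{ for all }n\ge(1+\epsilon_\alpha)n_i(\psi)\}.$$
These sets are closed by Lemma 6. By (2.2),
$$\sum_iw_iN_i(\psi_w)\le(1+\epsilon_\alpha)\sum_iw_in_i(\psi).$$
Hence every $w$ belongs to some $F_i$ with $w_i>0$. A common point of the $F_i$ gives the required weights. $\square$

*Proof of Corollary 1.* Note that $0\notin\Theta$. Let $\beta'<\beta$ be the right side of (A.3) at $t^2=(1+2\epsilon_\alpha)/(1+\epsilon_\alpha)$. Choose a finite net $\{\theta_i\}\subset\Theta$ of mesh $(\beta-\beta')/\sqrt{1+2\epsilon_\alpha}$, and put $u_i=\theta_i/\|\theta_i\|$. The given test has $n_i\le\|\theta_i\|^2$.

Theorem 3 and (A.3) give a harmonic mean test with type II error at most $\beta'$ at each point $\pm\sqrt{1+2\epsilon_\alpha}\,\theta_i$. The total variation distance between $N(a,I_d)$ and $N(b,I_d)$ is at most $\|a-b\|$. The error is therefore at most $\beta$ throughout $\pm\sqrt{1+2\epsilon_\alpha}\,\Theta$. Lemma 3 extends this to larger $t$. $\square$

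### A.6 Proof of Theorem 4

For $\gamma\le1$, apply Theorem 2(b). Now let $\gamma>1$.

*Lower bound.* By (A.7), $c\le2C_3n_*\alpha^{-\gamma}$. Fix $\lambda>\gamma$, and then fix $r$ so large that $q/r=\lambda-(\lambda-1)/r>\gamma$. The right side of (A.6) is $o(n_*)$, uniformly over the permitted $k$, $\Sigma$ and $w$. Hence $\sum_iw_iN_i(\psi_{CC})\le\{\lambda+o(1)\}n_*$. Let $\lambda\downarrow\gamma$.

*Upper bound.* Fix $f,\rho\in(0,1)$ and $\gamma'\in(0,\gamma)$. Take equal weights, $k=\lfloor\exp(\alpha^{-\gamma})\rfloor$ and $M=\lfloor(1-f)k\rfloor$. Write $W=(W_0,V,\xi_1,\dots,\xi_M)$. Let
$$Z_j=\sqrt\rho\,V+\sqrt{1-\rho}\,\xi_j\quad(j\le M),\qquad Z_j=W_0\quad(j>M).$$
The test that rejects when $\max(|W_0|,|V|)>z_{\alpha/4}$ shows that $n_*\le\{2+o(1)\}\ell/\rho$.

Under $P_0$ and given $V$, the variables $\pi\cot(\pi p_j)$, $j\le M$, are independent and identically distributed. Their positive parts are integrable, because $1/p_j=O\{(1+|Z_j|)e^{Z_j^2/2}\}$ and the conditional variance of $Z_j$ is less than one. Their lower tails satisfy
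$$P_0\{\pi\cot(\pi p_j)<-x\mid V\}\sim\frac{a(V)}x\quad(x\to\infty),\qquad a(v)=\frac{e^{-\rho v^2/\{2(1-\rho)\}}}{\sqrt{1-\rho}} .$$
By the weak law for such tails (Feller, 1971, Section VII.7), their sum divided by $M\log M$ tends to $-a(V)$ in probability.

Consider $P_{i,n}$ with $i>M$ and $n=2\gamma'\ell$. It changes only the distribution of $W_0$. Under it, $1/p_i=\alpha^{-\gamma'+o_P(1)}=o_P(\log k)$ and $1/(1-p_i)=O_P(1)$. Therefore
$$S_C/\log k\ \longrightarrow\ -(1-f)\,a(V)$$
in distribution, under both $P_0$ and $P_{i,n}$. The limit is continuous, so Pólya's theorem shows that the power is $\alpha+o(1)$.

For small $\alpha$, it follows that $N_i(\psi_{CC})\ge2\gamma'\ell$ for all $i>M$. The efficiency is thus at most $1/(f\rho\gamma')+o(1)$. Let $f,\rho\uparrow1$ and $\gamma'\uparrow\gamma$. $\square$

### A.7 Proof of Theorem 5

In each case we find a sample size $n$, much larger than $n_*$, at which the combination has power less than $1-\beta$ under every $P_{i,n}$. Then $N_i\ge n$ for all $i$, and the efficiency is at most $n_*/n$.

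*Fisher, Stouffer and double exponential.* Take $\Sigma=I_k$ and $n=(\log k)^2$, and let $k\to\infty$. Under $P_0$, the unweighted summands are independent and identically distributed with finite positive variance. Under $P_{i,n}$ only one summand changes, and it is $O_P(n)=o_P(\sqrt k)$. By the central limit theorem the power tends to $\alpha$. Bonferroni's test gives $n_*=O(\log k)$.

For the other cases, put $h(z)=\{2\bar\Phi(|z|)\}^{-\eta}$. Let $v_1,v_2,\dots$ be unit vectors in $\mathbb R^d$ whose empirical distributions converge weakly to the uniform distribution on the sphere. Let $U$ be the first coordinate of a uniform unit vector.

*Pareto with $\eta<1$.* Let $W=(W_1,\dots,W_m)$ with $W_j\in\mathbb R^d$. Use the $mM$ statistics $v_l'W_j$, for $l\le M$ and $j\le m$. As $M\to\infty$, the combination statistic converges pointwise to
$$T=\frac1m\sum_{j=1}^mG_d(\|W_j\|^2/d),\qquad G_d(x)=Eh(\sqrt{xd}\,U).$$
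By Lemma 6, it suffices to study the test based on $T$. Its power is the same for all the alternative directions.

The function $zh'(z)$, set to zero at the origin, is continuous and positive elsewhere. It is $O(e^{\eta'z^2/2})$ for any $\eta'\in(\eta,1)$. As $d\to\infty$, the variable $\sqrt d\,U$ converges to $Z\sim N(0,1)$, and its even moments are at most those of $Z$. By uniform integrability,
$$G_d'(x_d)\to g:=\tfrac12E\{Zh'(Z)\}>0\qquad\text{whenever }x_d\to1 .$$

Take $n=t\sqrt{2d}$ with $t$ fixed. The variables $\zeta_j=(\|W_j\|^2-d)/\sqrt{2d}$ converge to independent normal variables with variance one. The mean is $t$ in the block containing the signal and zero elsewhere. By the mean value theorem,
$$m\sqrt{d/2}\,\{T-G_d(1)\}=g\sum_j\zeta_j+o_P(1).$$
The power thus tends to $\Phi(t/\sqrt m-z_\alpha)$. This is less than $1-\beta$ at $t=(z_\alpha+z_\beta)\sqrt m/2$.

In contrast, Bonferroni's combination of the $m$ chi-square tests has limiting power above $1-\beta$ at $t=z_{\alpha/m}+z_\beta+1$. For large $d$, and then large $M$, the efficiency is therefore $O(\sqrt{(\log m)/m})$. Let $m\to\infty$.

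*Minimum, and Pareto with $\eta>1$.* Let $W=(W_0,W_1)\in\mathbb R\times\mathbb R^d$, and use
$$Z_l=\sqrt\rho\,W_0+\sqrt{1-\rho}\,v_l'W_1,\qquad l\le M.$$
The two-sided test based on $W_0$ gives $n_*\le(z_{\alpha/2}+z_\beta)^2/\rho$. Put $V=\|W_1\|-\sqrt d$. For fixed $n$ and $d\to\infty$, $V$ converges to $N(0,1/2)$ under the null and under each alternative. It is independent of $W_0$.

Again let $M\to\infty$ first and use Lemma 6. The statistic $\max_l|Z_l|$ converges to $\sqrt\rho\,|W_0|+\sqrt{1-\rho}\,\|W_1\|$. The Pareto statistic converges to
$$T=E_U\,h\{\sqrt\rho\,W_0+\sqrt{1-\rho}\,(\sqrt d+V)U\}.$$

We have $\log h(z)=\eta z^2/2+O\{\log(2+|z|)\}$. The density of $U$ is $(1-x^2)^{(d-3)/2}$ times a constant of order $\sqrt d$. Uniformly for bounded $(W_0,V)$, it follows that
$$\log T=\log\int_{-1}^1\exp\{(d-3)A(x)+\sqrt d\,B(x)\}\,dx+O(\log d),$$
where
$$A(x)=\tfrac12\eta(1-\rho)x^2+\tfrac12\log(1-x^2),\qquad B(x)=\eta\sqrt{1-\rho}\;x\,(\sqrt\rho\,W_0+\sqrt{1-\rho}\,Vx).$$
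Take $\rho$ so small that $\eta(1-\rho)>1$. Then $A$ is maximal exactly at $\pm x_*$, where $x_*>0$ and $x_*^2=1-1/\{\eta(1-\rho)\}$. Hence
$$\log T=d\,A(x_*)+\sqrt d\,\max\{B(x_*),B(-x_*)\}+o(\sqrt d).$$
For the upper bound here, note that $A$ is bounded away from its maximum outside any neighborhood of $\pm x_*$. For the lower bound, integrate over intervals of length $1/d$ around $\pm x_*$.

As $d\to\infty$, the power therefore converges to that of the size-$\alpha$ test that rejects for large values of
$$\sqrt\rho\,|W_0|+\sqrt{1-\rho}\;x_*V,\qquad V\sim N(0,1/2).$$
The same holds for the minimum, with $x_*=1$.

Finally, take $n=\rho^{-3/2}$ and let $\rho\to0$. Under the alternative, $\sqrt\rho\,W_0$ is normal with mean $\pm\rho^{1/4}$ and variance $\rho$. It thus tends to zero under both hypotheses, while $x_*$ has a positive limit. The power tends to $\alpha<1-\beta$. Choosing $\rho$ small, then $d$ large, then $M$ large, gives finite families with efficiency $O(\sqrt\rho)$. $\square$
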